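# Approximated Consistency for Knapsack Constraints via (min,+)-Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann showed that approximated generalized arc-consistency ($\epsilon$-GAC) can be achieved in time $O(n\log n+n/\epsilon^2)$ for Knapsack Constraints and $O(n\log n+n/\epsilon^3)$ for Bounded Knapsack Constraints. We improve both bounds. Suppose that $(\min,+)$-convolution of length $m$ takes deterministic time $\tilde O(m^\rho)$, where $1\le\rho\le2$. We achieve $\epsilon$-GAC for Knapsack Constraints deterministically in time $O(n\log n+\epsilon^{-\rho}\log^{O(1)}\frac1\epsilon)$. Bounded Knapsack Constraints with interval domains need an additional $O(n\log^2\frac1\epsilon)$. The value $\rho=2$ requires no assumption, and a known convolution algorithm gives $\rho=1.834$ for polynomially bounded numbers. A converse reduction shows that, up to factors polynomial in the bit length of the numbers, filtering and convolution have the same exponent.

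**Keywords:** optimization constraints, cost-based filtering, approximated consistency, $(\min,+)$-convolution

## 1 Introduction

An optimization constraint prunes a search tree by deleting values that occur in no feasible and improving solution. For the following constraints, finding all such values is NP-hard.

**Definition 1.** Let $p_1,\dots,p_n,w_1,\dots,w_n,C,B\in\mathbb N$, and let item $i$ have a variable with domain $D_i=\{l_i,\dots,u_i\}\subseteq\mathbb N$. An assignment $x$ is *feasible* if $w^Tx\le C$ and *improving* if $p^Tx>B$.

- The *Bounded Knapsack Constraint* (BKP) is satisfied by the feasible, improving assignments.
- The *Knapsack Constraint* (KP) is the case $D_i\subseteq\{0,1\}$.

Trick [19] filters knapsack-type constraints exactly by dynamic programming, in pseudo-polynomial time. Filters based on linear relaxations are very fast [10, 12, 15], but their accuracy cannot be chosen. Sellmann [17] introduced $\epsilon$-GAC, which has a prescribed accuracy, and evaluated it in [18]. We know of no later improvement of his worst-case bounds.

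Approximating a single optimum has meanwhile become much faster. It takes time $\tilde O(n+\epsilon^{-2})$ [4, 16]. Chen, Lian, Mao and Zhang [5] recently obtained $\tilde O(n+\epsilon^{-\rho})$, where $\rho$ is the exponent of $(\min,+)$-convolution. A filter, however, needs a bound for every value of every variable. Probing with these schemes multiplies their running time by the number of values.

We show that all values can be filtered in the time of one such approximation, up to logarithmic factors:

| Constraint | Sellmann [17] | This paper |
|---|---|---|
| KP | $O(n\log n+n/\epsilon^2)$ | $O(n\log n+\epsilon^{-\rho}\log^{O(1)}\frac1\epsilon)$ |
| BKP | $O(n\log n+n/\epsilon^3)$ | $O(n\log n+n\log^2\frac1\epsilon+\epsilon^{-\rho}\log^{O(1)}\frac1\epsilon)$ |

For $n=1/\epsilon$ and polynomially bounded numbers, the bounds $O(n^3)$ and $O(n^4)$ both become $\tilde O(n^{1.834})$. A smaller exponent for filtering would give the same exponent for convolution.

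We take from [5] a partition lemma, the compression of grid classes and the recursion at the efficiency median. From Chan [3] we take the halving method. Our contribution has three parts. We make these tools respect fixed variables within one structure that can be filtered exactly. We reduce the large items to a core of $\tilde O(1/\epsilon)$ copies, outside of which domains can be kept as intervals. Finally, we prove the converse reduction.

Section 2 collects the tools, and Section 3 recalls approximated consistency. Sections 4 and 5 treat KP and BKP, and Section 6 gives the converse reduction.

## 2 Knapsack Approximation

We use a word RAM on which $n$, $\lceil1/\epsilon\rceil$ and every input number fit in a word. Let $0<\epsilon\le\frac12$. For a sufficiently large integer constant $L_1$, put
$$L:=L_1\lceil\log(n/\epsilon+2)\rceil,$$
and let $\delta$ be the largest power of two that is at most $\epsilon/L^3$. Then $\log(n/\delta)\le L/10$. The notation $\tilde O$ hides factors polynomial in $L$. We write $u(I)=\sum_{i\in I}u_i$, and likewise for other quantities. *Efficiency order* is the order of nondecreasing $w_i/p_i$ on the items with $p_i>0$.

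The $(\min,+)$-convolution of sequences $a,b$ has the entries $\min_{i+j=k}(a_i+b_j)$. Throughout, $\rho\in[1,2]$ is such that integer sequences of length $m$, with entries of $O(1)$ words, can be convolved deterministically in time $\tilde O(m^\rho)$. Infinite entries and minimizing pairs can be handled within the same bound [5, Lemma 2.1].

The naive algorithm gives $\rho=2$. Alman and Vassilevska Williams [1] first broke this barrier. A deterministic algorithm of Liu has exponent $1.834$, up to factors polynomial in the bit length (see [20, Section 1.1 and Lemma 3.9]). We may therefore take $\rho=1.834$ when the input numbers are polynomial in $n/\epsilon$.

We use the following structural result. The accuracy parameter of [5] enters it only through $L$, so our larger $L$ is admissible.

**Lemma 1 ([5, Lemmas 3.4 and 4.1]).** *Let $I$ be a set of at most $n$ items with values $c_i\in[1,2]$ that have a common denominator of $O(1)$ words. Let $k>L^{50}$ be an integer, and let $0<\alpha\le L^{-5}$ be a rational of $L^{O(1)}$ bits with $\log(2+k+1/\alpha)\le2L$. Put $T=\lfloor k/L^{32}\rfloor$ and $\gamma=\alpha/L^{40}$. In deterministic time $\tilde O(|I|+k/\alpha)$ one can partition $I$ into $O(L^9)$ grid classes and a remainder $I'$ such that, with $s=\lceil\max\{k,|I'|\}/L^8\rceil$:*

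- *(a) Each grid class comes with a rational $f$, $1/(4L^2)\le f\le\tilde O(1/\alpha)$, such that $fc_i$ is within $(L^4+32)/T$ of an integer for all its items.*
- *(b) For all $\lambda\in[1,2L^2]$ and $F\in\mathbb R$, any $s$ items of $I'$ contain a set $Y$ with $|Y|\le T$ and $|c(Y)+j\lambda-F|\le3\gamma\lambda/2$ for some integer $j$.*
- *(c) Any $s$ items of $I'$ contain disjoint sets $Y_1,\dots,Y_{40T}$ such that, for some $\lambda\in[1,2L^2]$, we have $|c(Y_1\cup\dots\cup Y_j)-j\lambda|\le\gamma$ for all $0\le j\le40T$.*

As in [5], we combine the last two properties. Given $2s$ items of $I'$ and $F\in[3T,9T]$, apply (c) to one half and (b), with the same $\lambda$, to the other. Since $0\le c(Y)\le2T$, the integer $j$ lies in $[0,40T]$. Hence some subset has value within $(3L^2+1)\gamma\le\alpha/(2L^{37})$ of $F$. Shifting the target by this amount gives:

- *(d) For $F\in[4T,8T]$, any $2s$ items of $I'$ contain a subset with value in $[F-\alpha/L^{37},F]$, and one with value in $[F,F+\alpha/L^{37}]$.*

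## 3 Approximated Consistency

**Definition 2 ([17]).** Let $P^*$ be the largest profit of a feasible assignment in the current domains. The constraint is *$\epsilon$-GAC* if every value $v$ of every domain $D_i$ has a *support*: a feasible assignment $x$ in the current domains with $x_i=v$ and $p^Tx>B-\epsilon P^*$. A filter is *correct* if it keeps all values of all feasible, improving assignments.

We apply this definition to the filtered domains, so supports may use surviving values only.

We first normalize the instance. Shift the domains so that $l_i=0$, adjusting $B$ and $C$. This does not increase $P^*$. If $C<0$, all domains become empty. Otherwise lower each $u_i$ so that $u_iw_i\le C$, and set aside the items with $u_i=0$.

The greedy algorithm gives $P_0$ with $P_0\le P^*\le2P_0$ in time $O(n\log n)$. If $P_0=0$, we keep all values when $B<0$ and none otherwise. If $P_0>0$, we divide the profits and $B$ by $2P_0$. Now $P^*\in[\frac12,1]$, so every feasible assignment has profit at most 1. In particular, $u_ip_i\le1$.

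It suffices to filter correctly and to give every surviving value a feasible assignment of surviving values that uses it and has profit greater than $B-\epsilon/4$. To see this, suppose the domains are nonempty. If $P^*>B$, an optimal assignment survives. If $P^*\le B$, some surviving feasible assignment has profit greater than $P^*-\epsilon/4$. In both cases the new optimum is at least $\frac14$, which gives $\epsilon$-GAC.

## 4 Cost-Based Filtering for Knapsack Constraints

We develop the algorithm for arbitrary bounds $u_i$. Only two steps use binary domains. They are marked $(*)$ and are generalized in Section 5.

### 4.1 Generalized Arc-Consistency on Circuits

The filters of [17, 19] compute forward and backward shortest paths in a graph. We replace the graph by a circuit whose gates can be evaluated by convolution. Two-pass evaluation of circuits is a standard idea (see, e.g., [7]).

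A *mesh* with *centre* $o$ and *step* $z$ is a set
$$\Lambda=\{o+t\theta+rz \mid t,r\in\mathbb Z,\ |t|\le A,\ |r|\le R\}.$$
Its *size* is $(2A+1)(2R+1)$. Its *range* is the set obtained by allowing real $r\in[-R,R]$. A *plain* mesh of *radius* $D$ has $A=0$ and $R=\lceil D/z\rceil$. Let $\lfloor a\rfloor_\Lambda$ be the largest point of $\Lambda$ that is at most $a$, if there is one. Then
$$a\ge a'\text{ and }a'\text{ in the range of }\Lambda\quad\Longrightarrow\quad\lfloor a\rfloor_\Lambda\ge a'-z.\tag{1}$$

A *circuit* is an acyclic network of gates with a root. Each gate has a set of items, its *scope*, and a set of *derivations*. A derivation has a numerical *label* and determines an assignment to the scope, whose weight it inherits. There are three kinds of gates.

- A *choice gate* has a possibly empty scope $S$ and a *base* $e\in\{0,u\}$, the empty or the full assignment. Its derivations are the assignments that differ from $e$ in at most one item, labeled by their profits. Its size is $1+u(S)$.
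- A *rounding gate* has one item $i$ and a step $z$. Its derivations are the values $v\le u_i$. The label is $z\lfloor vp_i/z\rfloor$ for $v<u_i$, and $u_ip_i$ for $v=u_i$. Its size is $2+u_ip_i/z$.
- An *inner gate* consists of one or more *joins*. A join has two operand gates whose scopes partition the scope of the gate. It also has two meshes $\Lambda_1,\Lambda_2$ that differ only in their centres. It combines derivations with labels $a_1,a_2$ into a derivation with label $\lfloor a_1\rfloor_{\Lambda_1}+\lfloor a_2\rfloor_{\Lambda_2}$, provided both terms exist.

Every gate will be an operand of at most two joins. The *input size* of a circuit is the total size of its choice and rounding gates. Its *mesh size* is the total size of its meshes. By induction, a label never exceeds the profit of its derivation.

**Lemma 2.** *Given $\tau$, call a derivation of the root accepted if it has weight at most $C$ and label greater than $\tau$. For input size $m_0$ and mesh size $m$, we can compute in time $\tilde O(m_0+m^\rho)$ the least weight for every gate and label, and all values that occur in accepted derivations.*

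*Proof.* Let $\mathrm{in}(G,a)$ be the least weight of a derivation of $G$ with label $a$. In a join, give the mesh point $(t,r)$ the index $(t+A)(4R+1)+(r+R)$, choosing one index if a point has several. The sum of two indices determines the sum of the points. For each operand, store at each index the least weight of a label that rounds to it. One convolution of the two arrays evaluates the join. This gives all values of $\mathrm{in}$, bottom-up.

Let $\mathrm{out}(G,a)$ be the least additional weight that extends a derivation of $G$ with label $a$ to a root derivation with label greater than $\tau$. At the root it is $0$ or $\infty$. In a join, the value at index $i$ of one operand is the minimum, over $j$, of the $\mathrm{out}$-value at index $i+j$ plus the other operand's entry at $j$. After reversing one array, this is a convolution. Taking minima over the joins that use a gate gives all values of $\mathrm{out}$, top-down. Since $\sum m_i^\rho\le(\sum m_i)^\rho$, both passes meet the time bound.

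A derivation of $G$ with label $a$ and weight $W$ is part of an accepted derivation iff $W+\mathrm{out}(G,a)\le C$. At a choice gate we test every derivation. The base value of an item occurs iff not all successful derivations change that item, which we decide by counting. At a rounding gate, the values with a given label form an interval. The successful ones are an initial segment, found by one division. ∎

### 4.2 Scaling of Profits

In this subsection and the next, $I$ is a set of items whose totals $c_i:=u_ip_i$ lie in $[1,2]$ in a suitable profit unit.

**Definition 3.** Fix a base $e\in\{0,u\}$. A *request* is an assignment $x$ to $I$ together with a set $J$ of at most $L$ *pinned* items, such that $x_i\in\{0,u_i\}$ for $i\notin J$. An item $i\notin J$ is *changed* if $x_i\ne e_i$. The *distance* of the request is the sum of $c_i$ over the changed items. A circuit with scope $I$ is *$(e,k,\beta)$-complete* if, for every request of distance at most $k$, it has a derivation that agrees with $x$ on $J$, has weight at most $w^Tx$, and has label at least $p^Tx-\beta$.

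One circuit must serve all choices of pinned items. We first adapt Chan's halver [3] to this requirement.

**Lemma 3.** *Let every item of $I$ carry an integer weight of either sign and a pair $(t_i,h_i)$ from an integer box with $U\le2^{O(L)}$ points. In time $\tilde O(|I|+U^\rho)$ we can split $I$ into two parts with the following property. Let $k\ge L^{50}$, $|J|\le L$ and $X\subseteq I\setminus J$ with $|X|\le k$. Then some $X'\subseteq I\setminus J$ has the same cardinality and the same sum of pairs as $X$, is no heavier, and has at most $(\frac12+\frac1L)k$ items in each part.*

*Proof.* Put $b=L^6$. Encode the pairs as integer keys in $[0,bU]$, so that two sets of the same cardinality at most $b$ have equal key sums iff they have equal sums of pairs. Build a balanced binary tree over the items in key order. For every node, every cardinality up to $b$ and every key sum, find a lightest such subset of the node's items. Call these subsets *canonical*.

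If the keys of a node span an interval of length $\ell$, its tables follow from those of its children by $O(b^2)$ convolutions of length at most $b\ell+1$. The spans on one level add up to at most $bU$. We therefore obtain $\tilde O(|I|+U)$ canonical sets within the time bound. By conditional expectations [3, Lemma 2.3], we find in time $\tilde O(|I|+U)$ a split in which every canonical set $Y$ has at most $|Y|/2+O(\sqrt{bL})$ items in each part.

Given $X$ and $J$, descend from the root. Expand every node that contains an item of $J$ or more than $b$ items of $X$, and discard the leaves in $J$. At most $k/b+L$ nodes per level are expanded. So $X$ is cut into $O((k/b+L)L)$ pieces of at most $b$ items, which lie in disjoint nodes that avoid $J$. Replace each piece by its canonical set. In either part, the excess over $k/2$ is $O((k/b+L)L\sqrt{bL})\le k/L$. ∎

Rounding errors add up over the gates of a derivation, so deep gates need fine steps. On a grid class we can afford them, because only the neighborhoods of the grid points are needed.

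**Lemma 4.** *Let $1\le k\le2n$, $2^{-O(L)}\le\beta\le1$ and $L^{-3}\le f\le\tilde O(1/\beta)$. Suppose that every $fc_i$, $i\in I$, is within $L^{50}/k$ of an integer. In time $\tilde O(u(I)+(k/\beta)^\rho)$ we can build an $(e,k,\beta)$-complete circuit of input size $\tilde O(u(I)+k)$ and mesh size $\tilde O(k/\beta)$.*

*Proof.* Put
$$q=L^{102},\qquad\eta=\frac{\beta}{28qLk},\qquad H=\left\lceil\frac{L^{50}}{fk\eta}\right\rceil.$$
Write $c_i=t_i/f+r_i$, where $t_i$ is an integer nearest to $fc_i$. Then $0\le t_i\le2f+1$ and $|r_i|\le H\eta$. Let $h_i$ be an integer nearest to $r_i/\eta$. The bounds on $f$ give $(f+1)H=\tilde O(1/\beta)$, so the pairs $(t_i,h_i)$ lie in a box with $\tilde O(1/\beta)$ points.

*Construction.* Let $k_j=(\frac12+\frac1L)^jk$, and let $d$ be the least index with $k_d\le L^{50}$. Then $d<L$, $k_d\ge1$, and
$$2^{j'-j}k_{j'}\le8k_j\qquad(j\le j'\le d).\tag{2}$$
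Split $I$ recursively to depth $d$ by Lemma 3. Use the weights $u_iw_i$ if $e=0$, and $-u_iw_i$ if $e=u$.

At a node of depth $j$, to *combine* two gates means to form an inner gate with the following two joins. Each mesh is centred at the profit of $e$ on the scope of its operand.

- The *coarse* join has plain meshes of step $k\eta$ and radius $2k_j+2L+1$.
- The *fine* join has $\theta=1/f$, $A=\lceil k_j(2f+1)\rceil$, step $k_j\eta$ and $R=H+16qL$.

An internal node combines the gates of its children. At a leaf we use color coding, as in [2, 3]. For every prime $\pi\le q$, group the items by their index modulo $\pi$. Give each group a choice gate with base $e$, and combine these gates in a chain. The gate of the leaf consists of the last joins of all chains.

A node of depth $j$ has $\tilde O(1)$ meshes, each of size $\tilde O(k_j/\beta)$. By (2) there are $O(k)$ nodes, and the bounds on size and time follow.

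*Completeness.* A request $x$ has at most $k$ changed items. Apply Lemma 3 to the changed items at all internal nodes, from the root down. A replacement at depth $j$ preserves cardinality and the sums of $t_i$ and $h_i$, so it alters the profit by at most $k_j\eta$. We obtain an assignment $y$ that agrees with $x$ on $J$, is no heavier, and has at most $k_j$ changed items in each node of depth $j$. By (2), $p^Ty\ge p^Tx-8Lk\eta$.

At a leaf, $y$ differs from $e$ in at most $2L^{50}$ items. Fewer than $4L^{101}$ primes divide a difference of two of their indices. Hence some prime $\pi\le q$ separates them, and we use its chain. To derive $y$, take the coarse join at every gate whose scope meets $J$, and the fine join elsewhere.

We show bottom-up that each join loses at most twice its step. If this holds below a gate of a node of depth $j$, then by (2) the fine joins below it lose at most $16qLk_j\eta$ in total. Each pinned item lies in the scope of at most $2q$ joins of the derivation, so the coarse joins lose at most $4qLk\eta$ in total.

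- An operand of a fine join contains no pinned item. The profit of $y$ on it equals the centre, plus $t/f$ for an integer $|t|\le A$, plus a term of absolute value at most $Hk_j\eta$. After subtracting the earlier losses, this number is in the range.
- On an operand of a coarse join, the profit of $y$ is within $2k_j+2L$ of the centre, and the earlier losses are at most 1.

So (1) applies in both cases. The total loss is at most $(8L+16qL+4qL)k\eta\le\beta$. ∎

### 4.3 Circuits for Large Items

We now remove the grid assumption. We follow the median recursion of [5], and keep the exchanges away from the pinned items.

**Lemma 5.** *Let $k\ge1$ be an integer, $0<\alpha\le L^{-5}$ and $k/\alpha\le2^L$. Suppose that $u_i\le1/\alpha$ for all $i\in I$. In time $\tilde O(u(I)+(k/\alpha)^\rho)$ we can build an $(e,k,L\alpha)$-complete circuit of input size $\tilde O(u(I)+k/\alpha)$ and mesh size $\tilde O(k/\alpha)$.*

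*Proof.* We define a procedure $\mathrm{Build}(I,e,k,\alpha)$. If $I$ is empty, it returns an empty choice gate. Otherwise it first replaces $k$ by $\min\{k,2|I|\}$, which excludes no request. If now $k\le L^{50}$, it applies Lemma 4 with $f=1$ and $\beta=\alpha$.

If $k>L^{50}$, it partitions $I$ by Lemma 1 and applies Lemma 4 to each grid class with $\beta=\alpha/L^{11}$. It sorts the remainder $I'$ in efficiency order if $e=0$, and in reverse order if $e=u$. Let $I_1$ consist of the first $\lceil|I'|/2\rceil$ items and $I_2$ of the rest. Let $\bar e$ be the opposite base, $k'=\lceil k/L^7\rceil$ and $\alpha'=\alpha/(2L)$. The gate for $I'$ has the following joins:

1. $\mathrm{Build}(I_1,e,k+1,\alpha)$ with $\mathrm{Build}(I_2,e,k',\alpha')$;
2. only if $|I'|\le4k$: $\mathrm{Build}(I_1,\bar e,k',\alpha')$ with $\mathrm{Build}(I_2,e,k+1,\alpha)$.

Calls with parameters $k',\alpha'$ are *sparse*, and the other recursive calls are *dense*. A call *branches* if it has the second join. Finally, the gates of $I'$ and of the grid classes are joined in a chain. All these joins use plain meshes of step $\alpha/L^{11}$ and radius $k+2L+2$, centred at the profit of $e$ on the operand.

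*Size and time.* The recursion has at most $L$ levels. Below, the parameter $k$ of a call is taken after truncation. A *round* consists of the initial call or a sparse call, together with its descendants through dense calls.

Consider a round that starts with $k>L^{50}$. Until the first branching it has one call per level, with parameter at most $k+L$. Afterwards, the calls on a level have disjoint scopes inside a set of at most $4(k+L)$ items, so their parameters add up to at most $8(k+L)$. The parameters of the whole round thus add up to at most $9Lk$. The ratios $k'/\alpha'$ of the sparse calls that it starts add up to at most
$$2\cdot\frac{2\cdot9Lk}{L^7}\cdot\frac{2L}{\alpha}\le\frac{k}{2\alpha}.$$
Summing over the generations of rounds, the ratios of all calls add up to at most $18Lk/\alpha$. In particular, every call meets the magnitude conditions of Lemmas 1 and 4.

An item is passed to two recursive calls only by a branching call. There $u(I')$ is at most four times the ratio of that call. So the values $u(\cdot)$ of the scopes on one level add up to at most $u(I)+72Lk/\alpha$. Summing the bounds of Lemmas 1 and 4 over all calls gives the claimed size and time.

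*Completeness.* We show by induction that the loss is at most $(h+1)\alpha$ when $|I|\le2^h$ and $h<L$. For $k\le L^{50}$ this is Lemma 4.

Otherwise take a request, and repeat the following exchange while $I_2$ has at least $4T$ changed items and $I_1$ has at least $2s$ unpinned, unchanged items. Reset $4T$ changed items of $I_2$ to the base, and let $F\in[4T,8T]$ be their value. By Lemma 1(d), we can change unpinned, unchanged items of $I_1$ of total value $F'$, where $|F-F'|\le\alpha/L^{37}$. We choose $F'\le F$ if $e=0$, and $F'\ge F$ if $e=u$.

In both cases, the items entering the knapsack are at least as efficient as those leaving it, and have no more total profit. Hence the weight does not increase. There are at most $k/(4T)\le L^{32}$ exchanges. So the profit drops by at most $\alpha/L^5$, and the distance stays at most $k+1$.

At the end, one of two cases holds.

- $I_2$ has fewer than $4T$ changed items. Its distance is at most $8T\le k'$, and join 1 applies.
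- $I_1$ has fewer than $2s$ unpinned, unchanged items. Then $|I'|/2\le2s+L+k+1$, which forces $|I'|\le4k$. The distance from $\bar e$ on $I_1$ is at most $4s\le k'$, and join 2 applies.

By induction, the dense call loses at most $h\alpha$ and the sparse call at most $h\alpha'\le\alpha/2$. On any subset of $I$, the profit of the modified request is within $k+1+2L$ of that of $e$, and the accumulated loss is below 1. So (1) applies to each of the $O(L^9)$ joins. The exchanges, grid classes and joins together lose $\alpha/L^5+O(L^9)\,\alpha/L^{11}\le\alpha/2$. ∎

### 4.4 Separation of Items

As in [11], call an item *large* if $p_i\ge\delta$, and *small* if $0<p_i<\delta$. We regard item $i$ as $u_i$ copies. An assignment is *on $V$* if it is zero outside $V$.

Suppose an assignment to some small items has profit $t$. Its *greedy replacement* takes copies of these items in efficiency order, and stops before the profit would exceed $t$. This loses less than $\delta$ and does not increase the weight.

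The next lemma combines Lawler's rule of keeping the lightest items for each rounded profit [14] with an exchange against more efficient items. Exchanges of that kind, based on dense subset sums, appear in [4, 8]. Ours needs only a direct construction.

**Lemma 6.** *For every set $V$ of items we can find in time $O(nL)$ a core $K\subseteq V$ that consists of large items with $O(L^3/\delta)$ copies in total and small items with $\sum u_ip_i\le2$. For every feasible $x$ on $V$, some assignment on $K$ has weight at most $w^Tx$ and profit at least $p^Tx-4L^2\delta$.*

*Proof.* Items of profit zero are dropped. Of the small items, keep the shortest prefix in efficiency order with $\sum u_ip_i\ge1$, or all of them if there is no such prefix. The greedy replacement uses only these items.

Divide the large items into at most $L$ classes $p_i\in[\pi,2\pi)$, where $\pi$ is a power of two. Fix a class, and put $k=1/\pi$ and $N=256L/\delta$. A feasible assignment uses at most $k$ copies from the class. In particular, $u_i\le k$.

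For every power of two $m$ with $1\le m\le k$, cut $[\pi,2\pi)$ into cells of length $\delta/m$. In each cell, select items by increasing weight until they have at least $k$ copies or the cell is exhausted. The selected set $R_m$ has at most $2k$ copies per cell, and at most $2m/\delta$ in all. Let $K_m$ be the shortest prefix of $R_m$ in efficiency order with at least $2N$ copies, or $R_m$ if there is none. We put all sets $K_m$ into $K$, which gives the size bound. After sorting by profit, weight and efficiency, each $m$ takes time linear in the size of the class.

Suppose that $x$ uses at least $m$ and fewer than $2m$ copies of the class outside $K$. We reduce this number below $m$, losing at most $3\delta$ and adding no weight. At most $L$ such steps per class prove the lemma.

First replace each used copy outside $K\cup R_m$ by an unused copy of $R_m$ from the same cell. One exists and is no heavier. This loses at most $2\delta$. If fewer than $m$ used copies remain outside $K$, we are done.

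Otherwise these copies lie in $R_m\setminus K_m$ and have total profit $t\in[m\pi,1]$. Then $K_m$ has at least $2N$ copies, so $m\ge256L$. Take $N$ unused copies of $K_m$, with profits $a_1\le\dots\le a_N$. They are at least as efficient as the copies to be replaced. It therefore suffices to find a subset of them with profit in $[t-\delta,t]$.

Consider the gaps $g=8k,16k,\dots$ up to $N/2$. There are at most $L$ of them. Any $g+1$ consecutive copies occupy at least $g/(2k)$ cells, so
$$a_{j+g}-a_j\ge\Big(\frac g{2k}-2\Big)\frac\delta m\ge\frac{g\pi\delta}{4m}.$$
Moreover, $\sum_{j\le N-g}(a_{j+g}-a_j)\le g\pi$. Hence at least $N/4$ of the pairs $(j,j+g)$ have difference at most $4g\pi/N$.

For each gap, choose $\lfloor m/(4L)\rfloor\ge m/(8L)$ such pairs, with all chosen pairs disjoint. This is possible because at most $k/4$ pairs are chosen in all, and they block at most $k<N/4$ pairs of any gap. The differences chosen for gap $g$ add up to at least $g\pi\delta/(32L)=8g\pi/N$.

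Start with the lower copy of every chosen pair, which gives profit at most $m\pi/2\le t$. Add unpaired copies as long as the profit stays at most $t$. There are more than $k$ of them, so the deficit ends below $2\pi$. Now go through the gaps in decreasing order, and switch pairs to their upper copy as long as the profit stays at most $t$.

Before gap $g$ is treated, the deficit is at most $8g\pi/N$. This holds initially because the largest gap exceeds $N/4$. After gap $g$, either the deficit is zero or some switch did not fit. So the deficit is at most $4g\pi/N$, as required for the next gap. The final deficit is at most $32/N\le\delta$. ∎

Put $\sigma:=\epsilon/16$. A derivation *covers* an assignment $x$ if it has weight at most $w^Tx$ and label at least $p^Tx-\sigma$.

**Lemma 7.** *Let $K$ be the core of $V$. There is a circuit with scope $K$ and $\tilde O(1/\epsilon)$ root labels such that:*

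- *(i) every feasible $x$ on $V$ is covered by a derivation;*
- *(ii) for every $i\in K$, every feasible $x$ on $K$ is covered by a derivation that gives item $i$ the value $x_i$.*

*Building the circuit and running both passes of Lemma 2 on it takes time $O(nL)+\tilde O(\epsilon^{-\rho})$.*

*Proof.* Group the large items of $K$ by $u_ip_i\in[\mu,2\mu)$, where $\mu\in[\delta,1]$ is a power of two. Apply Lemma 5 to each group in the profit unit $\mu$, with $e=0$, $k=1/\mu$ and $\alpha=\delta/(\mu L^5)$. Its hypotheses hold because $k/\alpha=L^5/\delta$ and $u_i\le2\mu/\delta$. By Lemma 6, these circuits are built and evaluated in time $\tilde O(\epsilon^{-\rho})$.

Put the small items of $K$ at the leaves of a balanced tree in efficiency order, using rounding gates of step $\delta/L$. Each internal node has two joins. The first has plain meshes with centre 0, step $\delta/L$ and the full profit of the node as radius. The second has one-point meshes at the full profits of the operands. A gate then loses nothing on the empty or the full assignment. The full profits on one level add up to at most 2. So apart from $O(n)$ gates that take constant time each, the total size is $\tilde O(1/\epsilon)$.

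Starting from an empty gate, join these at most $L$ circuits in a chain. Use plain meshes of centre 0, step $\delta/L$ and radius 1.

For (ii), apply the greedy replacement to the small items of $K$ other than $i$. In the tree, the result is empty or full on every gate that contains neither $i$ nor the item where the greedy stops. The other gates number at most $2L$ and lose at most $4\delta$ in total.

$(*)$ For binary domains, every large item has value $0$ or $u_j$, and we pin only $i$.

The assignment is still feasible, so it is a request of distance at most $1/\mu$ in each group. The groups lose at most $\delta$ together, and the chain loses at most $2\delta$. With the greedy replacement, the total is at most $8\delta$.

For (i), first apply Lemma 6. The total loss is then at most $4L^2\delta+8\delta\le5L^2\delta\le\sigma$. ∎

A core alone does not suffice, because the items outside it must be filtered too, and their supports must survive. Algorithm 1 uses a second core for this purpose.

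**Algorithm 1: $\epsilon$-GAC filtering**

1. Normalize the instance as in Section 3.
2. Let $K_1$ be the core of all items, and $K_2$ the core of the items outside $K_1$. Build their circuits $G_1,G_2$ by Lemma 7. Join them into a circuit $G$, using plain meshes of centre 0, step $\sigma/2$ and radius 1.
3. Compute the step function $\phi$, where $\phi(c)$ is the largest label of a derivation of $G_1$ of weight at most $c$. If $\phi(C)\le B-\sigma$, empty all domains and stop.
4. For each $i\notin K_1$, say that a value $v$ *passes* if $vp_i+\phi(C-vw_i)>B-\sigma$. Find a passing value $b_i$ such that $b_i=u_i$ or $b_i+1$ does not pass. Keep the values $0,\dots,b_i$.
5. Apply Lemma 2 to $G$ with $\tau=B-4\sigma$, and keep every value that occurs in an accepted derivation.
6. Remove all values that were kept in neither step.

The value $b_i$ exists because 0 passes after step 3.

**Theorem 1.** *The domains returned by Algorithm 1 are $\epsilon$-GAC and contain every feasible, improving assignment.*

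*Proof.* Let $\mathbf 1_i$ be the $i$-th unit vector. Let $x$ be feasible, $i\notin K_1$ and $0\le v\le x_i$. Lemma 7(i), applied to $G_1$ and $x-v\mathbf 1_i$, gives
$$vp_i+\phi(C-vw_i)\ge p^Tx-\sigma.\tag{3}$$

**Correctness.** Let $x$ be feasible and improving. By Lemma 7(i), the algorithm does not stop in step 3.

For $i\notin K_1$, all values up to $x_i$ pass by (3), so $x_i\le b_i$.

For $i\in K_1$, cover the part of $x$ on $K_1$ in $G_1$, preserving $x_i$, by Lemma 7(ii). Cover the rest of $x$ in $G_2$ by Lemma 7(i). The join of the two derivations has weight at most $C$ and label at least $p^Tx-3\sigma$. It is accepted, so $x_i$ is kept.

**$\epsilon$-GAC.** Assume the algorithm does not stop in step 3. Then every item outside $K_1$ keeps the value 0. A value kept in step 5 is supported by its accepted derivation, extended by zeros. All values of this assignment survive, and its profit exceeds $B-4\sigma=B-\epsilon/4$.

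Now let $i\notin K_1$ and $v\le b_i$. Since $b_i$ passes, some feasible $x$ has $x_i=b_i$ and $p^Tx>B-\sigma$. By (3), $G_1$ has a derivation $y$ with weight at most $C-vw_i$ and label $\phi(C-vw_i)>B-2\sigma-vp_i$. So $y+v\mathbf 1_i$ is feasible and has profit greater than $B-2\sigma$.

It remains to show that the values of $y$ survive. By Lemma 7(i), some derivation of $G_2$ covers $v\mathbf 1_i$. Both labels lie in $[-\sigma,1]$, so joining this derivation with $y$ gives weight at most $C$ and label greater than $B-4\sigma$. The result is accepted, and step 5 keeps all values of $y$. By Section 3, the domains are $\epsilon$-GAC. ∎

We turn to the running time. By Lemmas 6 and 7, all steps other than step 4 take time $O(nL)+\tilde O(\epsilon^{-\rho})$.

$(*)$ For binary domains, step 4 needs one lookup in $\phi$ per item, and hence time $O(nL)$.

If $n\le1/\epsilon$, the term $nL$ is absorbed by $\tilde O(\epsilon^{-\rho})$, and otherwise it is $O(n\log n)$. If $n\ge\epsilon^{-3}$, the term $\tilde O(\epsilon^{-\rho})$ is $O(n)$, and otherwise $L=O(\log\frac1\epsilon)$. This proves:

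**Theorem 2.** *Let $\rho\in[1,2]$ be a convolution exponent as in Section 2. For a Knapsack Constraint and $0<\epsilon\le\frac12$, a correct deterministic filter achieves $\epsilon$-GAC in time $O(n\log n+\epsilon^{-\rho}\log^{O(1)}\frac1\epsilon)$.*

## 5 Approximated Consistency for Bounded Knapsack Constraints

It remains to generalize the two steps marked $(*)$.

### 5.1 Filtering of Core Items

Call an item $j$ *partial* if $0<x_j<u_j$. A request must pin its partial items. The pigeonhole argument of Eisenbrand and Shmonin [9] shows that few are needed.

**Lemma 8.** *Let $x$ be feasible, and let $S$ be a set of large items. We can alter $x$ on $S$ so that fewer than $L$ items of $S$ are partial, the weight does not increase, and the profit drops by at most $\delta$.*

*Proof.* Put $\bar p_j=\lfloor p_j/\delta^2\rfloor$. Consider the assignments to $S$ with the same $\bar p$-profit as $x$. Among the lightest of them, let $y$ be lexicographically largest. Since $x$ uses at most $1/\delta$ large copies, passing to $y$ loses at most $\delta$.

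Suppose that $y$ has at least $L$ partial items. As $2^L>n\delta^{-2}+1$, two different sets of partial items have the same sum of $\bar p_j$. Let $\Delta$ be the difference of their indicator vectors. Both $y+\Delta$ and $y-\Delta$ respect the bounds and have the same $\bar p$-profit as $y$. Minimality of the weight gives $w^T\Delta=0$. One of the two is lexicographically larger than $y$, a contradiction. ∎

In the proof of Lemma 7, apply Lemma 8 to the large items of $K$ other than $i$. Then pin $i$ and the partial large items, at most $L$ in all. The loss $8\delta$ becomes $9\delta$, and $4L^2\delta+9\delta\le\sigma$ still holds. So Lemma 7 and Theorem 1 hold for arbitrary bounds.

### 5.2 Filtering of the Remaining Items

The bounds $u_i$ may be huge, so we search over the steps of $\phi$ instead of the values. Let $0=W_1<\dots<W_m\le C$ be the capacities at which the steps begin. We have $m=\tilde O(1/\epsilon)$.

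If $u_i$ passes, we take $b_i=u_i$. This includes the case $w_i=0$. Otherwise put
$$v_j=\min\{u_i,\lfloor(C-W_j)/w_i\rfloor\}.$$
The value $v_1=u_i$ fails, and $v_m$ passes because $\phi(C-v_mw_i)=\phi(C)$. Bisection finds an index $j$ such that $v_{j-1}$ fails and $v_j$ passes. It needs no monotonicity.

Now $v_j<v_{j-1}$, and both $C-(v_j+1)w_i$ and $C-v_{j-1}w_i$ lie in $[W_{j-1},W_j)$, where $\phi$ is constant. Hence $v_j+1$ fails as well, and we take $b_i=v_j$. This costs $O(\log^2m)$ per item, or $O(n\log n+n\log^2\frac1\epsilon)$ in total.

Step 4 produces one interval per item. Step 5 produces $\tilde O(1/\epsilon)$ values of large items, and at most one interval per label of a rounding gate. We obtain:

**Theorem 3.** *Let $\rho\in[1,2]$ be a convolution exponent as in Section 2. For a Bounded Knapsack Constraint with interval domains and $0<\epsilon\le\frac12$, a correct deterministic filter achieves $\epsilon$-GAC in time*
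$$O\big(n\log n+n\log^2\tfrac1\epsilon+\epsilon^{-\rho}\log^{O(1)}\tfrac1\epsilon\big).$$
*The filtered domains are returned as unions of $O(n)+\tilde O(1/\epsilon)$ intervals in total.*

## 6 A Matching Lower Bound

Reductions from convolution to knapsack optimization are known [6, 13], and our gadget is of the same kind. A filter answers one question per item, so it can test all entries of a convolution at once. The reduction therefore loses nothing in the exponent.

**Theorem 4.** *The $(\min,+)$-convolution of two sequences of length $m$ with entries in $\{0,\dots,W\}$, $W\ge1$, can be computed by $O(\log(2mW))$ calls to any correct $\epsilon$-GAC filter for Knapsack Constraints. Each call has $n<4m$, $\epsilon=1/(400m)$ and numbers of magnitude $O(mW)$, and needs $O(m)$ additional time.*

*Proof.* Add $iW$ to the entries $a_i$ and $b_i$ for $0\le i<m$. This adds $kW$ to entry $k$ of the convolution. The sequences are now nondecreasing and bounded by $M=mW$, so entry $k$ equals $\min_{i+j\ge k}(a_i+b_j)$.

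Given thresholds $d_k\in\{0,\dots,2M\}$ for $0\le k\le2m-2$, put $Q=2M+1$ and create the following items:

| Item | Type | Profit | Weight |
|---|---|---|---|
| $X_i$ | 7 | $2(7\cdot7m+i)$ | $7Q+a_i$ |
| $Y_j$ | 8 | $2(8\cdot7m+j)$ | $8Q+b_j$ |
| $Z_k$ | 10 | $2(10\cdot7m+2m-k)$ | $10Q+2M-d_k$ |

Set $C=25Q+2M$ and $B=354m-1$.

In a feasible set the types add up to at most 25, so it has at most three items. Hence $P^*\le2(175m+6m)$ and $\epsilon P^*<1$. As all profits are even and $B$ is odd, every support is improving. The filter therefore keeps exactly the values that occur in feasible, improving assignments.

If the types of a set add up to at most 24, its profit is at most $2(168m+6m)<B$. The only way to write 25 as a sum of the numbers 7, 8 and 10 is to use each once. So the feasible, improving sets are exactly the triples $\{X_i,Y_j,Z_k\}$ with $i+j\ge k$ and $a_i+b_j\le d_k$.

Thus $Z_k$ keeps the value 1 iff entry $k$ of the convolution is at most $d_k$. A simultaneous binary search on all $d_k$ determines the convolution. ∎

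If we ignore factors polynomial in the bit length of the numbers, a filter with running time $\tilde O((n+1/\epsilon)^\rho)$ thus gives convolution in time $\tilde O(m^\rho)$. By Theorems 2 and 3, $\epsilon$-GAC for KP, $\epsilon$-GAC for BKP and $(\min,+)$-convolution then all have the same deterministic exponent.

## 7 Conclusion and Future Work

Up to logarithmic factors, approximated consistency for Knapsack and Bounded Knapsack Constraints costs no more than reading the input and computing one $(\min,+)$-convolution of length $1/\epsilon$. Any further gain in the exponent requires a faster convolution algorithm, and any such algorithm yields one.

The result is asymptotic. Our powers of $L$ are far too large for an implementation, and reducing them is the main open task. It also remains open whether the same bounds hold for input domains with holes, and whether the circuit can be updated cheaply as the domains shrink during search.
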